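\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\krank}{krank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\begin{frontmatter}

\title{Blind identification with generic multiarrays: order $lm$ linearly
independent sources from arbitrary distinct directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

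\begin{abstract}
An array made of $m$ translates of a subarray of $l$ sensors turns $r$
narrowband far-field sources into a sum of $r$ decomposable $3$-tensors.
Kruskal's inequality, and the coherence bounds that stand in for it, certify
uniqueness of this sum only when $r\le l+m-2$. We prove that for almost every
array geometry the sum is unique for \emph{every} set of $r$ distinct
directions and \emph{every} set of linearly independent signals, provided
$r-1<\lfloor l/5\rfloor(m-10)/100$. The order $lm$ is optimal. Under the same
assumptions the terms can be computed by linear algebra without knowing the
geometry, and every sufficiently close tensor has a unique best rank-$r$
approximation. We also prove uniqueness for dependent signals of $k$-rank
$r-k+2\ge2$, when $k/\min\{l,m\}$ and $rk/lm$ are below explicit constants. The
proofs use Ax's method to replace the exponential equations by a piecewise
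linear problem in which the sensors may be placed at will.

\vskip 0.5\baselineskip
\noindent{\bf R\'esum\'e}
\vskip 0.5\baselineskip
\noindent
Pour presque toute antenne form\'ee de $m$ translat\'ees d'une sous-antenne de
$l$ capteurs, toute famille de $r$ sources \`a bande \'etroite en champ lointain,
de directions distinctes et de signaux lin\'eairement ind\'ependants, est
identifiable en aveugle d\`es que $r-1<\lfloor l/5\rfloor(m-10)/100$. L'ordre de
grandeur $lm$ est optimal.
\end{abstract}

\end{frontmatter}

\section{Introduction}

We ask how many sources can be extracted blindly from a multiarray if the
guarantee must hold wherever the sources happen to be. A multiarray consists of
$m$ translates of one subarray of $l$ sensors. Its output is a sum of $r$
decomposable $3$-tensors, one for each source \cite{SBG}, and the sources can be
extracted when this sum is unique. Lim and Comon \cite{LC10,LC14} obtained
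deterministic guarantees by bounding coherences, which measure how close the
sources are in space and in time. Their uniqueness condition is a computable
substitute for Kruskal's inequality \cite{Krus}. That inequality cannot hold
beyond $r=l+m-2$, and neither can its generalization in \cite{LP}. The array,
however, has $lm$ sensors.

We show that for almost every geometry, order $lm$ sources are identifiable with
no bound on coherence. It suffices that the directions be distinct and the
signals linearly independent (Corollary~\ref{cor:unique}). Under these
assumptions the decomposition is efficiently computable, and the unconstrained
approximation problem is well posed near the noiseless tensor
(Theorem~\ref{thm:exist}). If moreover $l\ge10$ and the directions lie on no
quadric cone, the tensor alone determines them up to a common orthogonal
transformation (Corollary~\ref{cor:final}). For signals of $k$-rank
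$r-k+2\ge2$, with $k$ at most a small multiple of $\min\{l,m\}$, we obtain
uniqueness when $rk$ is at most a small multiple of $lm$
(Corollary~\ref{cor:dependent}). This is a multiplicative counterpart of the
bound $r+k\le l+m$ imposed by Kruskal's inequality.

The order of the quantifiers is what separates these statements from earlier
ones. Uniqueness for $r$ of order $lm$ is known for generic factor matrices
\cite{DL,CO,DDL}, and for almost all frequencies in harmonic retrieval
\cite{JSB}. Those results exclude an unspecified set of \emph{sources}, which
the user does not control. Ours exclude only a null set of \emph{arrays}.
Results valid for all sources are known for calibrated lattice patterns
\cite{Sauer,DKP}, where $O(r\log^{D-1}r)$ samples suffice in dimension $D$; see
\cite{Pes} for the ambiguities of sparse arrays. When the sampling positions are
known and chosen independently, such results follow from counting parameters
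\cite{Amir}. A multiarray has only $3(l+m)$ free coordinates, so this count
reaches only $O(l+m)$ sources.

We get past the parameter count in two steps. The first uses Ax's method
\cite{Ax} to show that if a non-null set of geometries fails, then a piecewise
linear version of the failure occurs in one more dimension, with the sensors
near any positions we like. Ax's theorem was applied to generic exponents in
\cite{BKW}, and tropical geometry to exponential sums equations in \cite{Gal};
both works suggested this step. The second step chooses positions at which the
piecewise linear failure is impossible. It rests on a stable form of a count
from scene analysis \cite{Whi}.

\section{Multiarrays}\label{sec:model}

Fix a spatial dimension $D\ge1$ and put
\[
\kappa:=D+2 .
\]
A \textit{geometry} is a point
$(\bb_1,\dots,\bb_l,\Delta_1,\dots,\Delta_m)\in(\RR^D)^{l+m}$. Sensor $i$ of
subarray $j$ sits at $\bb_i+\Delta_j$. `Almost every' refers to Lebesgue measure
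on the space of geometries.

\begin{definition}
A \textbf{configuration} of size $r$ is a list of distinct vectors
$z_1,\dots,z_r\in\CC^D$. Its \textbf{steering matrices}
$U=[\bu_1,\dots,\bu_r]$ and $V=[\bv_1,\dots,\bv_r]$ have entries
\[
u_{ip}=\exp(\bb_i\cdot z_p),\qquad v_{jp}=\exp(\Delta_j\cdot z_p),
\]
where the dot product is bilinear.
\end{definition}

For narrowband far-field sources in space we have $D=3$, $\kappa=5$ and
$z_p=\imath\bd_p$. Here $\bd_p$ is the unit direction of source $p$, and lengths
are scaled so that the wave number is $1$. If the columns of
$W=[\bw_1,\dots,\bw_r]\in\CC^{n\times r}$ hold $n$ time samples of the signals,
the array records
\begin{equation}\label{eq:model}
A=\sum\nolimits_{p=1}^r\bu_p\otimes\bv_p\otimes\bw_p\in\CC^{l\times m\times n}.
\end{equation}
This is the model of \cite{LC10}, with the magnitudes absorbed in $W$.

We call \eqref{eq:model} \textit{unique} if $\rank(A)=r$ and every expression of
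$A$ as a sum of $r$ decomposable tensors has the same terms up to order. The
competing factors are arbitrary complex vectors, so no knowledge of the geometry
is assumed. Every tensor in $\CC^{l\times m\times n}$ has rank at most $lm$, and
hence uniqueness requires $r\le lm$. As usual, $\krank(W)$ is the largest $t$
such that any $t$ columns of $W$ are linearly independent, and $\|c\|_0$ is the
number of nonzero entries of $c$.

Some geometries have to be excluded.

\begin{example}
Let $\bb_i=(i,0,0)$ and $\Delta_j=(0,j,0)$, so that the sensors form a
rectangular grid. Two directions with the same first coordinate give
$\bu_1=\bu_2$. Then $A=\bu_1\otimes(\bv_1\otimes\bw_1+\bv_2\otimes\bw_2)$, and
uniqueness fails for $r=2$ however large $l$ and $m$ are.
\end{example}

\section{Valuations}\label{sec:val}

Let $F$ be a field containing $\CC$. By a \textit{valuation} on $F$ we mean a
homomorphism $\val:F^\times\to\RR$ that vanishes on $\CC^\times$ and satisfies
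$\val(f+g)\ge\min\{\val f,\val g\}$, with $\val0=+\infty$. If exactly one term
of a sum has least valuation, then the sum is nonzero and has that valuation.

We write $\Omega$ for the $F$-vector space of K\"ahler differentials of $F$ over
$\CC$. Elements of $F$ whose differentials are linearly independent are
algebraically independent over $\CC$. Each $\CC$-derivation $\partial$ of $F$
induces a linear form $df\mapsto\partial f$ on $\Omega$, and a Lie derivative
$\mathcal L_\partial(f\,dg)=\partial f\,dg+f\,d(\partial g)$. We use the following
fact \cite[Proposition~4]{Ros}: if $\gamma_1,\dots,\gamma_t\in\CC$ are linearly
independent over $\QQ$, and $\sum_j\gamma_j\,df_j/f_j=dg$ with $f_j\in F^\times$
and $g\in F$, then every $f_j$ lies in $\CC$.

The next lemma is the main step in Ax's proof of \cite[Theorem~3]{Ax}. We
include the argument. Note that $\Omega$ sees only algebraic relations, so the
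forms $\omega_t$ below need not vanish.

\begin{lemma}[Ax]\label{lem:ax}
Let $F$ be the field of meromorphic functions on a polydisc, and let
$\mu_1,\dots,\mu_T$ be holomorphic there. Put $E_t=\exp\mu_t$ and
$\omega_t=dE_t/E_t-d\mu_t\in\Omega$. Let $R$ be the space of $\rho\in\QQ^T$ for
which $\sum_t\rho_t\mu_t$ is constant, and let $R_F\subseteq F^T$ be its
$F$-span. If $\lambda\in F^T$ and $\sum_t\lambda_t\omega_t=0$, then
$\lambda\in R_F$.
\end{lemma}

\begin{proof}
For each coordinate derivative $\partial$ we have
$\mathcal L_\partial\omega_t=d(\partial E_t/E_t-\partial\mu_t)=0$. The space of
linear relations among the $\omega_t$ is therefore stable under entrywise
differentiation. Differentiating a vector of its reduced echelon basis gives a
relation that vanishes at all pivots, hence zero. So this basis is constant, and
we may assume $\lambda\in\CC^T$.

Write $\lambda=\sum_j\gamma_j\rho^j$, with $\rho^j\in\ZZ^T$ and the $\gamma_j$
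linearly independent over $\QQ$. With the notation $E^\rho=\prod_tE_t^{\rho_t}$,
the relation becomes
$\sum_j\gamma_j\,dE^{\rho^j}/E^{\rho^j}=d(\sum_t\lambda_t\mu_t)$. Thus each
$E^{\rho^j}$ is constant, which means $\rho^j\in R$.
\end{proof}

Consider a finite system $\Sigma$ of polynomial equations and inequations over
$\CC$. Its unknowns are an $N\times s$ matrix $E$ and an auxiliary vector $c$.
Call $x=(x_1,\dots,x_N)\in(\RR^D)^N$ \textit{bad} if $\Sigma$ has a complex
solution with $E_{vp}=\exp(x_v\cdot z_p)$ for some configuration
$z_1,\dots,z_s$.

\begin{theorem}\label{thm:transfer}
Suppose that the set of bad points is not a null set, and let
$\mathcal O\subseteq(\RR^{D+1})^N$ be any nonempty open set. Then there are a
valued field $F\supseteq\CC$, a solution $(E,c)$ of $\Sigma$ over $F$, a point
$(\xi_1,\dots,\xi_N)\in\mathcal O$, and distinct $a_1,\dots,a_s\in\RR^{D+1}$
such that
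\[
\val E_{vp}=\xi_v\cdot a_p\qquad\text{for all }v,p.
\]
\end{theorem}

\begin{proof}
\textit{Step 1: a holomorphic family.} Allow $x$ to be complex. The triples
$(x,z,c)$ with distinct $z_p$ that solve $\Sigma$ form an analytic subset of an
open set. This subset is a countable union of complex manifolds, on each of
which the projection to $x$ has constant rank. Suppose all these ranks are less
than $ND$. Then the bad points lie in countably many complex submanifolds of
positive codimension. Each of these is locally contained in the zero set of a
nonzero holomorphic function, and so meets $\RR^{ND}$ in a null set. This
contradicts the hypothesis.

Hence the projection is a submersion somewhere. It has a holomorphic section
$x\mapsto(z(x),c(x))$ over a polydisc. Let $F$ be the field of meromorphic
functions on that polydisc, and regard the coordinates of $x$ as elements of
$F$. Put $\mu_{vp}=x_v\cdot z_p$ and $E_{vp}=\exp\mu_{vp}$. Then $(E,c)$ solves
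$\Sigma$ over $F$. Define $\omega_{vp}$ and $R\subseteq\QQ^{N\times s}$ as in
Lemma~\ref{lem:ax}.

\textit{Step 2: independence.} Let
\[
\mathcal K=\Bigl\{\lambda\in F^{N\times s}\Bigm|
\sum\nolimits_{v,p}\lambda_{vp}\,dE_{vp}/E_{vp}=0\Bigr\}\supseteq R_F,
\]
and for $y\in(F^D)^N$ define the linear map
$\Lambda_y(\lambda)=(\sum_v\lambda_{vp}y_v)_{p=1}^s$. If
$\lambda\in\mathcal K\cap\ker\Lambda_x$, the product rule gives
\[
\sum\nolimits_{v,p}\lambda_{vp}\omega_{vp}
=-\sum\nolimits_v\Bigl(\sum\nolimits_p\lambda_{vp}z_p\Bigr)\cdot dx_v .
\]
The linear form induced by any coordinate derivative kills the left side. So
each coefficient on the right is zero, and Lemma~\ref{lem:ax} gives
$\lambda\in R_F$. Thus $\mathcal K\cap\ker\Lambda_x=R_F\cap\ker\Lambda_x$.

Now let $y$ be rational. The rank of $\Lambda_y$ on $R_F$ is at most that of
$\Lambda_x$, because $R_F$ has a rational basis and the coordinates of $x$ are
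algebraically independent. The rank of $\Lambda_y$ on $\mathcal K$ is at least
that of $\Lambda_x$ unless $y$ is a zero of a certain minor. This minor is a
polynomial in $y$ with coefficients in $F$, chosen to be nonzero at $y=x$. Off
its zero set,
\[
\dim(\mathcal K\cap\ker\Lambda_y)\le\dim(\mathcal K\cap\ker\Lambda_x)
=\dim(R_F\cap\ker\Lambda_x)\le\dim(R_F\cap\ker\Lambda_y),
\]
and therefore
\begin{equation}\label{eq:indep}
\mathcal K\cap\ker\Lambda_y\subseteq R_F .
\end{equation}

\textit{Step 3: distinct slopes.} For $\rho\in R$ let $\chi_\rho\in\CC$ be the
constant $\sum\rho_{vp}\mu_{vp}$. The linear system
\begin{equation}\label{eq:linear}
\sum\nolimits_{v,p}\rho_{vp}\,x_v\cdot\zeta_p=\chi_\rho\qquad(\rho\in R)
\end{equation}
has coefficients in $\CC(x)$, and over $F$ it has the solution $\zeta=z$. So it
is solvable over $\CC(x)$, and no difference $\zeta_p-\zeta_q$ with $p\ne q$
vanishes on the whole solution space. As $\CC(x)$ is infinite, there is a
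solution $\zeta(x)$ in rational functions with distinct $\zeta_p$.

A nonzero polynomial cannot vanish at all rational points of an open box. We can
thus choose a rational $y$ and $\tau\in\RR^N$ with three properties: the points
$\xi_v=(y_v,\tau_v)$ form an element of $\mathcal O$; \eqref{eq:indep} holds; and
$\zeta$ is regular at $y$ with distinct values $\zeta_p(y)$. Choose
$\theta\in\CC^D$ so that the numbers
$\alpha_p=\operatorname{Re}(\theta\cdot\zeta_p(y))$ are distinct. Differentiate
\eqref{eq:linear} at $y$ in the direction $\dot x_v=\tau_v\theta$ and take real
parts. This shows that the real matrix
\[
h_{vp}=y_v\cdot\operatorname{Re}\dot\zeta_p+\tau_v\alpha_p
\]
is orthogonal to $R$.

\textit{Step 4: the valuation.} Let $Y$ be the kernel of $\Lambda_y$ in
$\QQ^{N\times s}$. Take integer matrices $\rho^1,\dots,\rho^t\in Y$ whose classes
form a basis of $Y/(Y\cap R)$. By \eqref{eq:indep}, the forms
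$dE^{\rho^j}/E^{\rho^j}$ are linearly independent. So the $E^{\rho^j}$ are
algebraically independent over $\CC$, and the field they generate has a monomial
valuation with $\val E^{\rho^j}=\sum\rho^j_{vp}h_{vp}$. Extend it to $F$, first
monomially along a transcendence basis and then to the remaining algebraic
extension. The extension is still real valued.

The matrix $(\val E_{vp}-h_{vp})$ is orthogonal to each $\rho^j$. It is also
orthogonal to $R$, since $E^\rho\in\CC^\times$ for integer $\rho\in R$. It is
therefore orthogonal to $Y$, and so equals $(y_v\cdot\delta_p)$ for some
$\delta_p\in\RR^D$. Put
$a_p=(\operatorname{Re}\dot\zeta_p+\delta_p,\ \alpha_p)$. These vectors are
distinct because their last coordinates are.
\end{proof}

The set $\mathcal O$ need have nothing to do with the location of the bad
points. On the other hand, we have no control over the $a_p$ beyond their being
distinct. We therefore need estimates that hold for all slopes.

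\section{Ties}\label{sec:ties}

All balls in this section are open balls in $\RR^{D+1}$. An affine function on
this space has $\kappa$ coefficients.

\begin{definition}
Balls $B_1,\dots,B_L$ are \textbf{$S$-scattered} if the following holds. Let
$\Phi$ be a set of affine functions with $1\le|\Phi|\le S$. Let
$\Phi_1,\dots,\Phi_L\subseteq\Phi$ be such that any two members of $\Phi_i$ agree
at some point of $B_i$. Then
\begin{equation}\label{eq:scatter}
\sum\nolimits_{i=1}^L(|\Phi_i|-1)_+\le\kappa(|\Phi|-1).
\end{equation}
\end{definition}

This property is preserved when the family is translated or dilated, and when
the balls are shrunk. With generic points in place of balls, it follows from
Whiteley's results in scene analysis \cite{Whi}. We give a direct proof of that
case and then thicken the points.

\begin{lemma}\label{lem:scatter}
For all $L$ and $S$ there exist $L$ balls of equal radius that are
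$S$-scattered.
\end{lemma}

\begin{proof}
Take centres $\beta_1,\dots,\beta_L$ whose coordinates are algebraically
independent over $\QQ$. We first prove \eqref{eq:scatter} when all members of
$\Phi_i$ take a common value $h_i$ at $\beta_i$. We may assume that each $\Phi_i$
is nonempty. Write $\varphi_p(\xi)=g_p+\xi\cdot a_p$ for the members of $\Phi$,
so that
\begin{equation}\label{eq:incidence}
g_p+\beta_i\cdot a_p-h_i=0\qquad(\varphi_p\in\Phi_i).
\end{equation}
View these as linear equations in the $\kappa|\Phi|+L$ unknowns $g_p,a_p,h_i$.
Making all the functions equal gives a $\kappa$-dimensional space of solutions.
So \eqref{eq:scatter} follows if the equations are linearly independent.

Suppose they are not, and let $\sigma=(\sigma_{ip})$ be a nonzero dependence of
minimal support. Thus
\[
\sum\nolimits_p\sigma_{ip}=0,\qquad\sum\nolimits_i\sigma_{ip}=0,\qquad
\sum\nolimits_i\sigma_{ip}\beta_i=0 .
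\]
The field $\RR$ has a derivation that sends a chosen coordinate of a chosen
$\beta_i$ to $1$, and all other coordinates of the centres to $0$. Apply it to
\eqref{eq:incidence} for the given functions, and sum with weights $\sigma$.
Letting the chosen coordinate vary, we find $\sum_p\sigma_{ip}a_p=0$ for every
$i$.

Some row $i$ of $\sigma$ has two nonzero entries, say at $p_0$ and $p_1$. The
functions $\varphi_{p_0}$ and $\varphi_{p_1}$ are distinct and agree at
$\beta_i$, so $a_{p_0}\ne a_{p_1}$. Then
\[
\sigma'_{ip}=\sigma_{ip}\,(a_p-a_{p_0})\cdot(a_{p_1}-a_{p_0})
\]
is a nonzero dependence with smaller support, a contradiction.

We now show by induction on $S$ that sufficiently small balls about the
$\beta_i$ are $S$-scattered. The case $S=1$ is trivial. If the induction step
fails, there are counterexamples $\varphi_1^\nu,\dots,\varphi_S^\nu$ for a
sequence of radii tending to $0$. Subtract $\varphi_1^\nu$ from all the
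functions, and rescale so that the largest coefficient has modulus $1$. Pass to
a subsequence along which the functions converge and the sets $\Phi_i$, viewed
as sets of indices, are constant.

Group the indices into classes according to their limit function. There are
$t\ge2$ classes, so each has fewer than $S$ elements. Let $t_i$ be the number of
classes meeting $\Phi_i$. The corresponding limit functions agree at $\beta_i$,
so the first part gives $\sum_i(t_i-1)_+\le\kappa(t-1)$. The induction hypothesis
gives $\sum_i(|\Phi_i\cap P|-1)_+\le\kappa(|P|-1)$ for each class $P$. The sum of
all these inequalities is \eqref{eq:scatter}, a contradiction.
\end{proof}

For a finite set $\Phi$ of affine functions and a ball $B$, let $\Phi(B)$ be the
set of members that attain the minimum of $\Phi$ at some point of $B$. By the
intermediate value theorem, any two of them agree somewhere in $B$. Hence, for
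$S$-scattered balls and $1\le|\Phi|\le S$,
\begin{equation}\label{eq:envelope}
\sum\nolimits_i\bigl(|\Phi(B_i)|-1\bigr)\le\kappa(|\Phi|-1).
\end{equation}

\section{Uniqueness}\label{sec:unique}

When we apply Theorem~\ref{thm:transfer} to a multiarray, $E$ is $U$ stacked on
$V$. We write its conclusion as $\val u_{ip}=\xi_i\cdot a_p$ and
$\val v_{jp}=\eta_j\cdot a_p$. A countable union of null sets is null, so we may
treat each value of the integer parameters separately.

\subsection{Independent signals}

For $l\times m$ matrices $X$ and $Y$, define the symmetric bilinear map $\Gamma$
by
\[
\Gamma(X,Y)_{ii'jj'}=X_{ij}Y_{i'j'}+Y_{ij}X_{i'j'}-X_{ij'}Y_{i'j}-Y_{ij'}X_{i'j}.
\]
Then $\Gamma(X,X)=0$ iff $\rank(X)\le1$. Put $M_p=\bu_p\otimes\bv_p$. Linear
independence of the $\Gamma(M_p,M_q)$, $p<q$, is the uniqueness criterion of
Jiang and Sidiropoulos \cite{JS} and De~Lathauwer \cite{DL}. Our main result is
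that almost every multiarray satisfies it for all configurations at once.

\begin{theorem}\label{thm:main}
For almost every geometry the following holds. If $r\ge2$ and
\begin{equation}\label{eq:bound}
r-1<\frac{\lfloor l/\kappa\rfloor\,(m-2\kappa)}{4\kappa^2},
\end{equation}
then for every configuration of size $r$ the tensors $\Gamma(M_p,M_q)$,
$1\le p<q\le r$, are linearly independent.
\end{theorem}

\begin{proof}
A linear dependence is a nonzero symmetric matrix $(c_{pq})$ with zero diagonal
such that, for all $i,i',j,j'$,
\begin{equation}\label{eq:swap}
\sum\nolimits_{p,q}c_{pq}\,u_{ip}v_{jp}\,u_{i'q}v_{j'q}
=\sum\nolimits_{p,q}c_{pq}\,u_{ip}v_{j'p}\,u_{i'q}v_{jq}.
\end{equation}
After relabelling the sources we may require $c_{12}\ne0$. Suppose that this
system is solvable for a non-null set of geometries.

\textit{The positions.} Let $L=\lfloor l/\kappa\rfloor$, and form $L$ disjoint
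groups of $\kappa$ row indices. Take $2r$-scattered balls $B_I$ of radius $2$ and
centre $\beta_I$, one for each group $I$. Inside the unit ball about the origin,
take $2r$-scattered balls $C_1,\dots,C_m$ of some radius $3\varepsilon$, with
centres $\gamma_j$. Define $\mathcal O$ by the following conditions. The points
$\xi_i$, $i\in I$, are affinely independent and at distance less than
$\varepsilon$ from $\beta_I$. Each $\eta_j$ is at distance less than
$\varepsilon$ from $\gamma_j$.

Theorem~\ref{thm:transfer} gives a solution of \eqref{eq:swap} over a valued
field, with $(\xi,\eta)\in\mathcal O$. Choose a leader in each group $I$ and
write $\xi_I$ for its point. Then
\[
\xi_i+\eta_j\in\xi_I+C_j\subseteq B_I\qquad(i\in I).
\]
For $c_{pq}\ne0$ put $\Theta_{pq}(x,y)=\val c_{pq}+x\cdot a_p+y\cdot a_q$, so that
$\Theta_{pq}(x,y)=\Theta_{qp}(y,x)$. The $(p,q)$ terms on the two sides of
\eqref{eq:swap} have valuations
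\[
\Theta_{pq}(\xi_i+\eta_j,\ \xi_{i'}+\eta_{j'})\qquad\text{and}\qquad
\Theta_{pq}(\xi_i+\eta_{j'},\ \xi_{i'}+\eta_j).
\]
For fixed $y$, let $\Phi^y$ consist of the functions
$x\mapsto\min_q\Theta_{pq}(x,y)$, one for each nonzero row $p$ of $c$. The
function with index $p$ is affine with slope $a_p$.

\textit{Avoiding ties.} Let
\[
\mathcal A(I,I',j')=\bigl\{\eta\mapsto\varphi(\xi_I+\eta)\bigm|
\varphi\in\Phi^{\xi_{I'}+\eta_{j'}}(B_I)\bigr\}.
\]
Call $(I,I',j,j')$ \textit{clean} if no two distinct members of
$\mathcal A(I,I',j')\cup\mathcal A(I',I,j')$ agree at a point of $C_j$. Choose
$I,I',j,j'$ independently and uniformly. By \eqref{eq:envelope}, each of the two
sets has expected size at most $1+\kappa(r-1)/L$. By \eqref{eq:scatter} for the
balls $C_j$, a union of size $t$ spoils at most $\kappa(t-1)$ values of $j$. The
probability of not being clean is thus at most
\[
\frac{\kappa}{m}\Bigl(1+\frac{2\kappa(r-1)}{L}\Bigr)<\frac12,
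\]
where the inequality is \eqref{eq:bound}. Fix $I,I',j,j'$ such that both
$(I,I',j,j')$ and $(I,I',j',j)$ are clean.

Affine functions that never agree on a ball are strictly ordered there. So each
family below has a single strict minimizer throughout the indicated ball, and we
name its index:
\[
\begin{array}{lll@{\qquad\qquad}lll}
p_1:&\Phi^{\xi_{I'}+\eta_{j'}}&\text{on }\xi_I+C_j,&
q_1:&\Phi^{\xi_I+\eta_j}&\text{on }\xi_{I'}+C_{j'},\\[3pt]
p_2:&\Phi^{\xi_{I'}+\eta_j}&\text{on }\xi_I+C_{j'},&
q_2:&\Phi^{\xi_I+\eta_{j'}}&\text{on }\xi_{I'}+C_j.
\end{array}
\]

\textit{The contradiction.} Let $i'$ be the leader of $I'$. When $i$ is the
leader of $I$, the first line of the table shows that $(p_1,q_1)$ is the only
term of least valuation on the left of \eqref{eq:swap}. The same is true for
every $i\in I$. Indeed, $\xi_i+\eta_j$ stays in $\xi_I+C_j$, which forces
$p=p_1$, and the comparison between terms $(p_1,q)$ does not involve $i$.
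Likewise $(p_2,q_2)$ is the only term of least valuation on the right. Hence
\begin{equation}\label{eq:tie}
\Theta_{p_1q_1}(\xi_i+\eta_j,\ \xi_{I'}+\eta_{j'})
=\Theta_{p_2q_2}(\xi_i+\eta_{j'},\ \xi_{I'}+\eta_j)\qquad(i\in I).
\end{equation}
The points $\xi_i$, $i\in I$, affinely span $\RR^{D+1}$. So $a_{p_1}=a_{p_2}$,
that is, $p_1=p_2$.

Now take $i$ to be the leader. The left side of \eqref{eq:tie} is the value at
$\eta_j$ of the member of $\mathcal A(I,I',j')$ with slope $a_{p_1}$. The right
side is the value at $\eta_j$ of the member of $\mathcal A(I',I,j')$ with slope
$a_{q_2}$. Since $(I,I',j,j')$ is clean, these are the same function, and so
$p_1=q_2$. Thus $p_2=q_2$, which is impossible because $c$ has zero diagonal.
\end{proof}

The passage from this criterion to uniqueness and to an algorithm is due to
\cite{JS,DL}. We recall it for completeness.

\begin{corollary}\label{cor:unique}
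For almost every geometry, every $r\ge2$ satisfying \eqref{eq:bound}, every
configuration of size $r$, and every $W$ of rank $r$, the decomposition
\eqref{eq:model} is unique. In exact arithmetic, its terms can be computed from
$A$ alone by a randomized algorithm that uses polynomially many arithmetic
operations and one $r\times r$ eigendecomposition.
\end{corollary}

\begin{proof}
If $\sum_px_pM_p=0$, applying $\Gamma(M_q,\cdot)$ gives $x_p=0$ for all $p\ne q$.
As $q$ is arbitrary, the $M_p$ are linearly independent. If $\sum_px_pM_p$ has
rank one, then $\sum_{p<q}x_px_q\Gamma(M_p,M_q)=0$, so only one $x_p$ is nonzero.

Since $\rank(W)=r$, the $l\times m$ slices of $A$ span
$\mathcal M=\operatorname{span}\{M_1,\dots,M_r\}$. In any decomposition of $A$ with
at most $r$ terms, the matrices $\bu'_p\otimes\bv'_p$ span a space containing
$\mathcal M$. They therefore form a basis of $\mathcal M$, and are the $M_p$ up to
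order and scaling. The third factors are then determined.

For the algorithm, compute a basis $N_1,\dots,N_r$ of $\mathcal M$ from the
slices. Let $g_p$ be the coordinate vector of $M_p$ in this basis. By
Theorem~\ref{thm:main}, the symmetric matrices $S$ with
$\sum_{t,t'}S_{tt'}\Gamma(N_t,N_{t'})=0$ are exactly the linear combinations of
the $g_pg_p^\top$. For two generic solutions $S_1$ and $S_2$, the matrix
$S_1S_2^{-1}$ has distinct eigenvalues, with eigenvectors $g_p$. This gives the
$M_p$ up to scaling, and a linear system gives the remaining factors.
\end{proof}

\subsection{Dependent signals}

When $\rank(W)<r$, the slices no longer span $\mathcal M$, and we must control
the matrices of higher rank in $\mathcal M$. We begin with a single subarray. A
bound of the following order also follows from counting parameters.

\begin{lemma}\label{lem:krank}
For almost every geometry and every configuration, any $s$ columns of $U$ are
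linearly independent if $\kappa(s-1)<l$. The same holds for $V$ if
$\kappa(s-1)<m$.
\end{lemma}

\begin{proof}
By passing to a minimal dependent set, it suffices to consider the system $Uc=0$
with $s$ columns and all $c_p\ne0$. Suppose it is solvable for a non-null set of
geometries. Apply Theorem~\ref{thm:transfer} with the $\xi_i$ in $s$-scattered
balls. At each $\xi_i$, two of the functions $\val c_p+\xi\cdot a_p$ must agree.
So $l\le\kappa(s-1)$ by \eqref{eq:scatter}. The proof for $V$ is identical.
\end{proof}

The next proof uses the random sampling method of Clarkson and Shor \cite{CS},
and an isolation argument in the spirit of \cite{MVV}.

\begin{theorem}\label{thm:rank}
For almost every geometry the following holds. If $k\ge1$ and
\begin{equation}\label{eq:bound2}
48\kappa k\le\min\{l,m\},\qquad 4608\,\kappa^4\,rk\le lm,
\end{equation}
then for every configuration of size $r$ and every $c\in\CC^r$,
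\[
\rank\bigl(U\diag(c)V^\top\bigr)\ge\min\{\|c\|_0,k\}.
\]
\end{theorem}

\begin{proof}
Discard the sources with $c_p=0$, leaving $s\le r$ of them. Put $K=2k$. If
$s\le K$, the rank equals $s$ by Lemma~\ref{lem:krank}. Let $s>K$, and suppose
that the rank can be less than $k$ for a non-null set of geometries. Put
$g=24\kappa K$, $L=\lfloor l/g\rfloor$ and $L'=\lfloor m/g\rfloor$. By
\eqref{eq:bound2} we have $L\ge l/(2g)$ and $L'\ge m/(2g)$, and hence
\begin{equation}\label{eq:budget}
\kappa^2s\le KLL'.
\end{equation}

\textit{The positions.} Form $L$ disjoint groups $I$ of $g$ rows, and $L'$
disjoint groups $J$ of $g$ columns. Take $s$-scattered balls $B_I$ of radius $1$
and centre $\beta_I$. Inside the unit ball about the origin, take $s$-scattered
balls $C_J$ of some radius $2\varepsilon$ and centre $\gamma_J$. Within distance
$\varepsilon$ of each $\beta_I$, take $g$ balls that are $s$-scattered, and
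require the points $\xi_i$, $i\in I$, to lie one in each. Do the same for the
points $\eta_j$, $j\in J$, near $\gamma_J$. This defines $\mathcal O$.

Theorem~\ref{thm:transfer} gives $U$, $V$ and nonzero $c_p$ over a valued field,
with $\rank(U\diag(c)V^\top)<k$. Put $\varphi_p(x)=\val c_p+x\cdot a_p$. The
\textit{cell} $Q_{IJ}=\beta_I+C_J$ lies in $B_I$, and it contains
$\xi_i+\eta_j$ for $i\in I$ and $j\in J$.

\textit{A cell with few relevant sources.} For any nonempty
$\Phi\subseteq\{\varphi_1,\dots,\varphi_s\}$, two applications of
\eqref{eq:envelope} give
\[
\sum\nolimits_{I,J}\bigl(|\Phi(Q_{IJ})|-1\bigr)
\le\kappa\sum\nolimits_I\bigl(|\Phi(B_I)|-1\bigr)\le\kappa^2|\Phi| .
\]
The outer inequality also holds for empty $\Phi$. For a cell $Q$, let $P(Q)$ be
the set of $p$ such that, at some point of $Q$, fewer than $K$ of the functions
are strictly below $\varphi_p$. Clearly $|P(Q)|\ge K$.

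Form $\Phi$ by keeping each function independently with probability $1/K$. If
$p\in P(Q)$, then $\varphi_p\in\Phi(Q)$ with probability at least
$K^{-1}(1-K^{-1})^{K-1}\ge1/(3K)$. Taking expectations and using
\eqref{eq:budget}, we get
\[
\frac1{3K}\sum\nolimits_{I,J}|P(Q_{IJ})|\le LL'+\frac{\kappa^2s}{K}\le2LL' .
\]
Fix $I$ and $J$ such that $P=P(Q_{IJ})$ has at most $6K$ elements.

\textit{Isolation.} Choose $i_1,\dots,i_K\in I$ and $j_1,\dots,j_K\in J$
independently and uniformly. We call these $2K$ places \textit{slots}. A
\textit{routing} consists of a $K$-element set $T\subseteq\{1,\dots,s\}$, a
bijection from the row slots to $T$, and a bijection from the column slots to
$T$. Let $i(p)$ and $j(p)$ be the indices in the slots assigned to $p$. The
\textit{cost} of the routing is $\sum_{p\in T}\varphi_p(\xi_{i(p)}+\eta_{j(p)})$.

Every routing of least cost has $T\subseteq P$. Indeed, if $p\in T\setminus P$,
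then at least $K$ functions are strictly below $\varphi_p$ at
$\xi_{i(p)}+\eta_{j(p)}$. One of them is unused and can replace $\varphi_p$.

Call a slot \textit{ambiguous} if two routings of least cost assign different
sources to it. Fix the indices in all slots but one, say a row slot. For
$p\in P$, consider the least cost of a routing with $T\subseteq P$ that assigns
$p$ to this slot. It is an affine function of the point $\xi$ in the slot, with
slope $a_p$. By \eqref{eq:scatter}, the slot is ambiguous for at most
$\kappa(|P|-1)\le6\kappa K=g/4$ choices of its index. The same holds for column
slots. The expected number of ambiguous slots is thus at most $2K/4=k$. Fix a
choice with at most $k$ of them.

Let $U_0$ and $V_0$ be the $K\times s$ matrices formed from the chosen rows of
$U$ and of $V$, with repetitions, and let
\[
H=\begin{bmatrix}\diag(c)^{-1}&V_0^\top\\U_0&0\end{bmatrix}.
\]
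Taking a Schur complement gives
$\rank(H)=s+\rank(U_0\diag(c)V_0^\top)<s+k$. The nonzero terms in the expansion
of $\det H$ correspond bijectively to routings. The valuation of a term is the
cost of its routing minus $\sum_{p=1}^s\val c_p$.

Fix a term of least valuation. For each ambiguous slot, take the entry that this
term uses in that slot, and delete its row and its column from $H$. What remains
is a square matrix $H'$ of size at least $s+K-k=s+k$, together with a
distinguished term of $\det H'$. Any term of $\det H'$ of no larger valuation
extends, by the deleted entries, to a routing of least cost. That routing agrees
with the fixed one on the ambiguous slots by construction, and on the other slots
by definition. So the distinguished term is the only one of least valuation, and
$\det H'\ne0$. This contradicts $\rank(H)<s+k$.
\end{proof}

We will use Kruskal's permutation lemma \cite{Krus,JS,SS} in the following form.
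Let $W,W'\in\CC^{n\times r}$ with $\krank(W)\ge2$. Suppose that
$\|W^\top y\|_0\le\|W'^\top y\|_0$ whenever $\|W'^\top y\|_0\le r-\rank(W')+1$.
Then $W'$ is obtained from $W$ by permuting the columns and multiplying them by
nonzero scalars.

\begin{corollary}\label{cor:dependent}
For almost every geometry the following holds. If $\krank(W)\ge2$ and
\eqref{eq:bound2} holds with $k=r-\krank(W)+2$, then \eqref{eq:model} is unique
for every configuration of size $r$.
\end{corollary}

\begin{proof}
Let $A=\sum_{p=1}^r\bu'_p\otimes\bv'_p\otimes\bw'_p$, where a shorter
decomposition is padded with $\bw'_p=0$. By Theorem~\ref{thm:rank} the $M_p$ are
linearly independent, so $\rank(W')\ge\rank(W)\ge\krank(W)$. For $y\in\CC^n$,
\begin{equation}\label{eq:contract}
U\diag(W^\top y)V^\top=U'\diag(W'^\top y)V'^\top .
\end{equation}
Suppose $\|W'^\top y\|_0\le r-\rank(W')+1$, a number that is at most $k-1$.
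Comparing ranks in \eqref{eq:contract} and using Theorem~\ref{thm:rank} gives
$\|W^\top y\|_0\le\|W'^\top y\|_0$. By the permutation lemma there was no
padding, and we may assume $W'=W$.

Let $p\ne q$. Choose $y$ to annihilate $\krank(W)-1$ columns of $W$, including
$\bw_q$, but not to annihilate $\bw_p$. The support $T$ of $W^\top y$ contains
$p$, omits $q$, and has at most $k-1$ elements. The matrix \eqref{eq:contract}
has rank $|T|$, so $\bu'_p\in\operatorname{span}\{\bu_t\mid t\in T\}$.

By Lemma~\ref{lem:krank}, a vector has at most one representation by $k-1$ or
fewer columns of $U$. The representation of $\bu'_p$ omits every $q\ne p$, so
$\bu'_p$ is a multiple of $\bu_p$. Likewise $\bv'_p$ is a multiple of $\bv_p$.
Since the $M_p$ are linearly independent, the terms of the two decompositions
coincide.
\end{proof}

\section{Existence}\label{sec:exist}

A tensor need not have a best rank-$r$ approximation \cite{dSL}, and this was
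the reason for the coherence constraint in \cite{LC10}. Over $\CC$ one exists for
almost all data \cite{QML}, and \cite{EDL} gives neighbourhoods of existence
around suitable low-rank tensors. Theorem~\ref{thm:main} implies that near our
signal tensors the constraint can be dropped for all data.

\begin{theorem}\label{thm:exist}
Let the geometry, $r$, the configuration and $W$ be as in
Corollary~\ref{cor:unique}. Then every tensor in some neighbourhood of $A$ has
exactly one best approximation of rank at most $r$ in the Frobenius norm. The
$r$ terms of this approximation are unique and depend smoothly on the tensor.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main},
\begin{equation}\label{eq:transversal}
Y\in\mathcal M,\quad\Gamma(M_p,Y)=0,\quad\langle Y,M_p\rangle_F=0
\qquad\Longrightarrow\qquad Y=0 .
\end{equation}
Let $\mathcal S_p$ be the set of rank-one matrices $X$ with
$\langle X,M_p\rangle_F=\|M_p\|_F^2$. It is an affine open subset of the Segre
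variety, and so a manifold. On
$\mathcal S_1\times\dots\times\mathcal S_r\times\CC^{n\times r}$ define
$\Psi(X_1,\dots,X_r,W')=\sum_pX_p\otimes\bw'_p$, and let $o=(M_1,\dots,M_r,W)$.

The map $\Psi$ is an immersion at $o$. Indeed, suppose
$\sum_p(\dot X_p\otimes\bw_p+M_p\otimes\dot\bw_p)=0$ for a tangent vector.
Contracting with vectors dual to the $\bw_p$ shows that $\dot X_p\in\mathcal M$.
Tangency gives the other two hypotheses of \eqref{eq:transversal}. So all
$\dot X_p$ vanish, and then all $\dot\bw_p$ vanish.

Next let $A^\nu=\sum_{p=1}^rX_p^\nu\otimes\bw^\nu_p$ tend to $A$, where
$\rank(X_p^\nu)\le1$. For large $\nu$, the slices of $A^\nu$ span an
$r$-dimensional space with basis $X_1^\nu,\dots,X_r^\nu$, and these spaces tend to
$\mathcal M$. The rank-one matrices in $\mathcal M$ are multiples of the $M_q$. So
after passing to a subsequence and rescaling, each $X_p^\nu$ lies in some
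$\mathcal S_q$ and tends to $M_q$.

Suppose that two of them, $X^\nu$ and $\tilde X^\nu$, tend to the same $M_q$.
Then $Y^\nu=(X^\nu-\tilde X^\nu)/\|X^\nu-\tilde X^\nu\|_F$ is orthogonal to $M_q$
and satisfies $\Gamma(X^\nu+\tilde X^\nu,Y^\nu)=0$. Any limit point of $Y^\nu$
contradicts \eqref{eq:transversal}. Hence, after reordering, $X_p^\nu\to M_p$ for
all $p$, and consequently $\bw_p^\nu\to\bw_p$.

Thus every $r$-term decomposition of a tensor close to $A$ comes, up to order and
scaling, from a point close to $o$. Near $A$, the tensors of rank at most $r$
therefore form an embedded submanifold, parametrized by $\Psi$. To approximate a
tensor $A'$ optimally, one need only consider tensors within $2\|A'-A\|_F$ of
$A$. The result now follows from the tubular neighbourhood theorem.
\end{proof}

\section{Conclusion}

We return to sources in space. That far-field sources can calibrate an array is
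an old idea \cite{RS}. The last part below is a global form of it, in which no
approximate sensor positions are given.

\begin{corollary}\label{cor:final}
Let $D=3$, $l\ge10$, and $1\le r-1<\lfloor l/5\rfloor(m-10)/100$. For almost
every geometry, the following hold for all distinct unit directions
$\bd_1,\dots,\bd_r$ and all linearly independent signals $\bw_1,\dots,\bw_r$.
\begin{enumerate}
\item[(i)] The decomposition \eqref{eq:model} is unique, and every tensor
sufficiently close to $A$ has a unique best approximation of rank at most $r$.
\item[(ii)] The tensor $A$ and the positions $\bb_i$ determine the directions.
\item[(iii)] If no nonzero quadratic form vanishes on all the $\bd_p$, then $A$
alone determines the directions up to a common orthogonal transformation.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Corollary~\ref{cor:unique} and Theorem~\ref{thm:exist}. In
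particular, $A$ determines the $\bu_p$ up to order and scaling. By
Lemma~\ref{lem:krank}, distinct directions never give proportional vectors
$\bu$, which proves (ii).

For (iii), suppose that some other geometry and some $r$ sources produce $A$.
Denote their positions by $\bb'_i$ and their unit directions by $\bd'_p$. After
reordering, $\bu'_p$ is proportional to $\bu_p$. Let $B$ and $B'$ have rows
$\bb_i-\bb_1$ and $\bb'_i-\bb'_1$, $2\le i\le l$. Let $X$ and $X'$ have columns
$\bd_p$ and $\bd'_p$. Then
\[
BX-B'X'=2\pi Z
\]
for an integer matrix $Z$, whose rank is at most $6$. Since $l-1\ge9$, there is a
rational $3\times(l-1)$ matrix $G$ of rank $3$ with $GZ=0$. There are only
countably many rational matrices of this size and rank, so for almost every $B$
all the products $GB$ are invertible. Hence $X=(GB)^{-1}GB'X'$.

The hypothesis implies $\rank(X)=3$, so $X'=QX$ for an invertible matrix $Q$. The
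quadratic form with matrix $Q^\top Q-I$ vanishes on every $\bd_p$. It is
therefore zero, and $Q$ is orthogonal.
\end{proof}

For the application, this means that a multiarray whose subarray and
translations are drawn once from a probability density has, with probability
one, no ambiguous scene of linearly independent sources in the range
\eqref{eq:bound}. The sources may be arbitrarily close in angle, their signals
may be arbitrarily close to linear dependence, and $r$ time samples are enough.

Separation still matters for accuracy. The neighbourhood in
Theorem~\ref{thm:exist} depends on the scene. For a fixed geometry, compactness
gives a common radius for all scenes whose angular separation is bounded below
and whose signal matrices have singular values in a fixed compact subset of
$(0,\infty)$. We have no estimate of that radius, and the proof does not certify
any particular geometry. Finally, only the order of \eqref{eq:bound} is shown to
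be optimal. For $D=3$ and $l=m$ it overtakes $l+m-2$ when $l$ is about a
thousand, and we leave the best constant open.

\end{document}
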